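\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,bm,algorithm,algpseudocode}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\V}[1]{\bm{\mathbf{#1}}}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Poisson Regression, Multiplicative Updates, and Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a nonnegative linear model to Poisson counts is the basic step of Poisson tensor factorization, emission tomography, and Richardson--Lucy deconvolution. The classical multiplicative update reaches accuracy $\eps$ per count in $(\log R)/\eps$ iterations, where $R$ is the number of unknowns, whatever the data. We show that it can be accelerated without losing this independence from the data. Our method, Accelerated Multiplicative Updates (AMU), is deterministic and accesses the data only through the forward and back projections of the classical update. It needs $O(\eps^{-1/2}\log^2(R/\eps)+\log^3(R/\eps))$ of them, with an absolute constant and no rank or conditioning assumption. The exponent $1/2$ is optimal among methods that treat the unknowns symmetrically. The proof rests on the observation that a proximal step is well conditioned when its starting point is nearly dual feasible, and that keeping the iterates slightly away from zero reproduces this property at the next step. The same theorem solves packing and covering linear programs in $\widetilde O(1/\eps)$ parallel iterations, independently of the width; the best earlier bound known to us is $\widetilde O(1/\eps^2)$.
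\end{abstract}

\section{Introduction}

Sparse count data is commonly modeled by Poisson variables whose means have low nonnegative rank. The CP-APR algorithm of Chi and Kolda \cite{ChKo12} fits such a model to a tensor one factor matrix at a time. Each row of the factor matrix is found by solving the \emph{Poisson regression} problem
\begin{equation}\label{eq:poisson}
 \min_{\V b\ge0}\ f(\V b)\equiv\sum_{r=1}^R b_r-\sum_{j=1}^J x_j\log(\V\pi_j\Tra\V b).
\end{equation}
Here the $\V\pi_j$ are nonnegative vectors and the $x_j$ are the nonzero counts, which we scale to sum to one. The same problem arises in deconvolution \cite{Ri72,Lu74}, emission tomography \cite{ShVa82}, portfolio selection \cite{Co84}, and the estimation of mixture weights. Its standard solver is the multiplicative update
\begin{equation}\label{eq:em}
 \V b\gets\V b*\V\Phi(\V b),\qquad
 \V\Phi(\V b)=\sum_j\frac{x_j}{\V\pi_j\Tra\V b}\,\V\pi_j,
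\end{equation}
where $*$ is the elementwise product. It is known as the EM, Richardson--Lucy, or Lee--Seung \cite{LeSe01} iteration.

This update has an unusually robust guarantee. From the uniform start, its error after $k$ steps is at most $(\log R)/k$ for \emph{every} instance \cite{CsTu84,Zh22}. It is also slow, and Chi and Kolda identify speed of convergence as the main practical question left by their work. For smooth convex functions, momentum improves $1/k$ to $1/k^2$. That theory gives no uniform bound here, because the curvature of $f$ is unbounded. Relative smoothness \cite{BaBoTe17} recovers a $1/k$ rate, but it is provably too weak a hypothesis to yield acceleration \cite{DrTaAsBo22}. Our goal is a rate of $1/k^2$, up to logarithms, that holds for every instance and uses only evaluations of $\V\Phi$.

We start from a device in \cite{ChKo12}. An entry with $b_r\approx0$ and $\Phi_r>1$ is called an \emph{inadmissible zero} there, and it is moved away from zero to prevent stalling. We find that a quantitative form of this safeguard makes acceleration possible. If an auxiliary iterate is kept above a polynomially small floor, then a proximal step of length $\alpha$ ends with $\Phi_r\le1+\widetilde O(1/\alpha)$ for all $r$. This one-sided bound in turn allows the \emph{next} proximal step to be computed with polylogarithmically many multiplicative updates.

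\subsection{Contributions}
\begin{itemize}
\item We solve \eqref{eq:poisson} to accuracy $\eps$ with
\[
 O\bigl(\eps^{-1/2}\log^2(R/\eps)+\log^3(R/\eps)\bigr)
\]
evaluations of $\V\Phi$ (Theorem~\ref{thm:main}). The bound does not depend on $J$, the counts, or the vectors $\V\pi_j$. The method also returns a dual certificate of its accuracy.
\item We show that $\Omega(\eps^{-1/2})$ evaluations are necessary for a class of methods that includes ours and the usual momentum, extrapolation, and quasi-Newton schemes (Theorem~\ref{thm:lower}). The update \eqref{eq:em} needs $\Omega(\eps^{-1})$.
\item For every count tensor, we solve a CP-APR subproblem in $\widetilde O(\eps^{-1/2})$ passes over the nonzeros (Corollary~\ref{cor:tensor}). The row rank assumption of \cite{ChKo12} is not needed.
\item The main theorem allows the logarithm to be replaced by a negative power. This yields a width-independent algorithm for packing and covering linear programs with $\widetilde O(1/\eps)$ matrix-vector products (Corollary~\ref{cor:lp}).
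\end{itemize}

\subsection{Related Work}
Many schemes speed up \eqref{eq:em} in practice, including extrapolation \cite{VaRo08} and quasi-Newton acceleration \cite{ZhAlLa11}, but they come without an improved uniform rate. Accelerated Bregman methods \cite{HaRiXi21} often exhibit $1/k^2$ behavior on Poisson problems; that rate is certified only by quantities observed during the run. Rates for primal-dual methods \cite{ChPo11} and linear rates for Bregman methods \cite{ChDaFeSo26} involve constants that depend on the instance. Newton-type methods \cite{HaPlKo15,LeCoUc26} form Hessians, at a cost of order $R^2$ per nonzero rather than $R$. Lesens, Cohen, and U\c{c}ar \cite{LeCoUc26} also show that the separable majorization behind \eqref{eq:em} cannot be tightened. To our knowledge, no earlier first-order method improves the exponent of $\eps$ in $(\log R)/\eps$ with only logarithmic dependence on the instance.

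The closest guarantees come from width-independent optimization. The dual of \eqref{eq:poisson} is the proportional fairness problem. For equal weights, Criado, Mart\'inez-Rubio, and Pokutta \cite{CrMaPo22} solve it in $\widetilde O(1/\eps)$ iterations in our normalization. Diakonikolas et al.\ \cite{DiLiPaSo22} obtain the exponent $1/2$ for least squares with nonnegative data, using sequential randomized coordinate steps. For packing and covering programs, the parallel iteration count has been reduced from $\widetilde O(\eps^{-4})$ \cite{LuNi93} to $\widetilde O(\eps^{-3})$ \cite{AlOr15} and $\widetilde O(\eps^{-2})$ \cite{MaRaWaZh16}. A dependence of $1/\eps$ is known for sequential algorithms \cite{AlOr19} and for algorithms whose cost grows with the width \cite{BoSaWa19}.

Several of our ingredients are known. The main loop is the contracting proximal method of Doikov and Nesterov \cite{DoNe20}, a Bregman relative of G\"uler's method \cite{Gu92}, applied with the entropy. A fixed floor on the variables was used by Gillis and Glineur \cite{GiGl08}. Our inner update has the form of a gradient step in the reversed Kullback--Leibler (KL) divergence; see Eggermont \cite{Eg90} and the recent work \cite{MoBrMa26}. Its analysis uses the separation argument of \cite{De93,LeSe01}, and couples a descent inequality with a mirror descent inequality in the spirit of \cite{AlOr15,AlOr19}. The new part is the proof that every proximal step is cheap, in Lemmas~\ref{lem:invariant} and~\ref{lem:major} and Theorem~\ref{thm:inner}.

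\section{Notation and Preliminaries}

\subsection{Notation}
Vectors and matrices are set in bold, and $\V e$ is the all-ones vector. We write $*$ and $\oslash$ for the elementwise product and quotient. Inequalities, maxima, and logarithms of vectors are also elementwise. Logarithms are natural. Constants in $O(\cdot)$ are absolute, while $\widetilde O(\cdot)$ hides powers of the logarithms of the dimensions and of $1/\eps$. We count operations in exact arithmetic, including $\exp$ and $\log$.

\subsection{The KL Divergence}
For $\V u\ge0$ and $\V z>0$, let
\[
 D(\V u,\V z)=\sum_r\bigl(u_r\log(u_r/z_r)-u_r+z_r\bigr)\ge0.
\]
For positive $\V z$ and $\bar{\V z}$, expanding the definition gives
\begin{equation}\label{eq:three}
 \log(\V z\oslash\bar{\V z})\Tra(\V u-\V z)
 =D(\V u,\bar{\V z})-D(\V u,\V z)-D(\V z,\bar{\V z}).
\end{equation}
We also use the bounds
\begin{equation}\label{eq:klbounds}
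 \tfrac12\|\V z\|_1-\|\V u\|_1\log2\ \le\ D(\V u,\V z)\ \le\ \sum_r\frac{(u_r-z_r)^2}{z_r}.
\end{equation}
The first is a rearrangement of $D(\V u,\V z/2)\ge0$. The second follows from $\log t\le t-1$.

\section{AMU: Accelerated Multiplicative Updates}

In this section we state the algorithm and the main theorem, and we analyze the main loop. The solver for its subproblem is the subject of \S\ref{sec:inner}.

\subsection{The Optimization Problem}
Let $\V\Pi$ be a nonnegative $R\times J$ matrix with nonzero columns $\V\pi_j$, let $\V x>0$, and let $p\ge1$. Put $U_1(m)=\log m$, and $U_p(m)=m^{1-p}/(1-p)$ for $p>1$. We consider
\begin{equation}\label{eq:problem}
 \min_{\V b\ge0}\ f(\V b)\equiv\V e\Tra\V b-\sum_j x_jU_p(\V\pi_j\Tra\V b),
\end{equation}
where $f(\V b)=+\infty$ if some $\V\pi_j\Tra\V b$ vanishes. Poisson regression is the case $p=1$. The function $f$ is convex, lower semicontinuous, and coercive, so it has a minimizer $\V b_*$. Its gradient is $\V e-\V\Phi(\V b)$, where
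\[
 \V\Phi(\V b)=\V\Pi\,\V y(\V b),\qquad y_j(\V b)=x_j(\V\pi_j\Tra\V b)^{-p}.
\]
One evaluation of $\V\Phi$ takes one product with $\V\Pi\Tra$ and one with $\V\Pi$. Wherever $f$ is finite,
\begin{equation}\label{eq:mono}
 0\le\V\Phi(\V b')\le\V\Phi(\V b)\ \text{ if }\V b'\ge\V b,
 \qquad
 \V\Phi(t\V b)=t^{-p}\V\Phi(\V b)\ \text{ if }t>0.
\end{equation}
Our only assumption fixes the scale.

\begin{assumption}\label{as:scale}
The minimizer $\V b_*$ satisfies $\|\V b_*\|_1\le1$.
\end{assumption}

This is no restriction when $p=1$. Minimizing along the ray through $\V b_*$ shows that $\|\V b_*\|_1=\nu$, where $\nu=\sum_jx_j$. Dividing $\V x$ and $\V b$ by $\nu$ enforces the assumption and divides objective errors by $\nu$. Thus $\eps$ below measures error per count.

Optimality gives $\V\Phi(\V b_*)\le\V e$. Since $\V b_*\le\V e$, it follows from \eqref{eq:mono} that
\begin{equation}\label{eq:start}
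 0\le\V\Phi(\V e)\le\V e.
\end{equation}
Finally, define the concave function
\[
 h(\V y)=\sum_j\min_{m>0}\bigl(y_jm-x_jU_p(m)\bigr),\qquad \V y>0.
\]
If $\V\Pi\V y\le\V e$, then $h(\V y)\le f(\V b_*)$, as we see by taking $m=\V\pi_j\Tra\V b_*$. So $h$ is the dual objective. For $\V y=\V y(\V b)$, the minimum is attained at $m=\V\pi_j\Tra\V b$. The tangent plane of $f$ at $\V b$ is therefore
\begin{equation}\label{eq:tangent}
 f(\V b)+\nabla f(\V b)\Tra(\V v-\V b)=h(\V y(\V b))+(\V e-\V\Phi(\V b))\Tra\V v.
\end{equation}

\subsection{AMU Main Loop: Contracting Proximal Steps}
Given $\eps\in(0,1)$, set
\begin{equation}\label{eq:params}
 \ell=\log(16pR/\eps),\qquad \kappa=\exp(-2\ell),\qquad \Lambda=30\ell.
\end{equation}
Algorithm~\ref{alg:outer} maintains an estimate $\V b_k$ and an auxiliary vector $\V z_k\ge\kappa\V e$. At step $k$ it approximately solves the subproblem
\begin{equation}\label{eq:sub}
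 \min_{\V z\ge\kappa\V e}\ \Psi_k(\V z)\equiv S_kf(\V c_k+\theta_k\V z)+D(\V z,\V z_{k-1}).
\end{equation}
The gradient of $\Psi_k$ is
\begin{equation}\label{eq:grad}
 \V g_k(\V z)=\alpha_k\bigl(\V e-\V\Phi(\V c_k+\theta_k\V z)\bigr)+\log(\V z\oslash\V z_{k-1}).
\end{equation}
A point $\V z\ge\kappa\V e$ is accepted when it satisfies the approximate Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}\label{eq:test}
 \V g_k(\V z)\ge-\alpha_k\kappa\V e,\qquad
 \V g_k(\V z)\Tra(\V z-\kappa\V e)\le\alpha_k\kappa.
\end{equation}

\begin{algorithm}[t]
\caption{AMU Main Loop}\label{alg:outer}
\begin{algorithmic}[1]
\State $\V b_0\gets\V e$, \ $\V z_0\gets\V e/R$, \ $\alpha_0\gets1/R$, \ $S_0\gets1/R$, \ $k\gets0$
\Repeat
\State $k\gets k+1$
\State $\alpha_k\gets\min\bigl\{S_{k-1}/p,\ \sqrt{\ell S_{k-1}/p}\bigr\}$
\State $S_k\gets S_{k-1}+\alpha_k$, \ $\theta_k\gets\alpha_k/S_k$, \ $\V c_k\gets(1-\theta_k)\V b_{k-1}$
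\State $\V z_k\gets$ output of Algorithm~\ref{alg:inner} \Comment{satisfies \eqref{eq:test}}
\State $\V b_k\gets\V c_k+\theta_k\V z_k$
\Until{$S_k\ge2\ell/\eps$}
\State \Return $\V b=\V b_k$ and $\bar{\V y}=S_k^{-1}\sum_{i=0}^k\alpha_i\V y(\V b_i)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of AMU]\label{thm:main}
Let Assumption~\ref{as:scale} hold. Algorithm~\ref{alg:outer} terminates after
\[
 O\bigl(\ell^2\sqrt{p/\eps}+p\ell^3\bigr)
\]
evaluations of $\V\Phi$, with $O(R+J)$ further operations per evaluation. Its output satisfies
\begin{equation}\label{eq:result}
 f(\V b)\le f(\V b_*)+\eps,\qquad
 \V\Pi\bar{\V y}\le(1+\eps)\V e,\qquad
 f(\V b)\le h(\bar{\V y})+\eps.
\end{equation}
If $p=1$, then also $\V\Phi(\V b)\le(1+4\sqrt\eps)\V e$.
\end{theorem}

For problem \eqref{eq:poisson}, we have $h(\V y)=1+\sum_jx_j\log(y_j/x_j)$. Hence $\bar{\V y}/(1+\eps)$ is dual feasible and certifies an error of at most $2\eps$. It also solves the proportional fairness problem, which is to maximize $\sum_jx_j\log y_j$ subject to $\V\Pi\V y\le\V e$, to accuracy $2\eps$.

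\subsection{Convergence Theory for the Main Loop}
The step sizes do not depend on the iterates. Let $K$ be the first index with $S_K\ge2\ell/\eps$.

\begin{lemma}[Step sizes]\label{lem:steps}
For $1\le k\le K$ we have $S_k\le2S_{k-1}$ and $1/(pR)\le\alpha_k\le2\alpha_{k-1}$. Moreover,
\[
 (R+2)\kappa S_K\le1\qquad\text{and}\qquad K=O\bigl(p\ell+\sqrt{p/\eps}\bigr).
\]
\end{lemma}

\begin{proof}
We have $\alpha_k\le S_{k-1}$ and $\alpha_1=1/(pR)\le\alpha_0$. The map $S\mapsto\min\{S/p,\sqrt{\ell S/p}\}$ is increasing and at most doubles when $S$ doubles. This proves the first two claims. It follows that $S_K<4\ell/\eps$, so
\[
 (R+2)\kappa S_K\le12R\ell\kappa/\eps\le\ell\exp(-\ell)\le1.
\]
While $S_{k-1}<p\ell$, the sum grows by the factor $1+1/p\ge2^{1/p}$. There are at most $1+p\log_2(p\ell R)=O(p\ell)$ such steps. Afterwards,
\[
 \sqrt{S_k}-\sqrt{S_{k-1}}=\frac{\alpha_k}{\sqrt{S_k}+\sqrt{S_{k-1}}}\ge\frac13\sqrt{\ell/p},
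\]
so there are at most $6\sqrt{p/\eps}$ further steps.
\end{proof}

The next lemma is the usual estimate for contracting proximal steps \cite{DoNe20}, adapted to the floor and to the test \eqref{eq:test}. Let $L_i$ denote the tangent plane \eqref{eq:tangent} of $f$ at $\V b_i$.

\begin{lemma}\label{lem:energy}
Let $0\le k\le K$, and suppose that $\V z_1,\dots,\V z_k$ satisfy \eqref{eq:test}. Let $\V v\ge0$ with $\|\V v\|_1\le1$, and put $\V u=\V v+\kappa\V e$. Then
\begin{equation}\label{eq:energy}
 S_kf(\V b_k)+D(\V u,\V z_k)\le\sum_{i=0}^k\alpha_iL_i(\V v)+D(\V u,\V z_0)+2.
\end{equation}
In particular,
\begin{equation}\label{eq:lyap}
 S_k\bigl(f(\V b_k)-f(\V b_*)\bigr)+D(\V b_*+\kappa\V e,\V z_k)\le2\ell.
\end{equation}
\end{lemma}

\begin{proof}
Fix $1\le i\le k$. Since $S_i\V b_i=S_{i-1}\V b_{i-1}+\alpha_i\V z_i$ and $L_i\le f$,
\begin{align*}
 S_if(\V b_i)&=S_{i-1}L_i(\V b_{i-1})+\alpha_iL_i(\V z_i)\\
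 &\le S_{i-1}f(\V b_{i-1})+\alpha_iL_i(\V u)+\alpha_i\nabla f(\V b_i)\Tra(\V z_i-\V u).
\end{align*}
By \eqref{eq:grad} and \eqref{eq:three}, the last term is at most
\[
 \V g_i(\V z_i)\Tra(\V z_i-\V u)+D(\V u,\V z_{i-1})-D(\V u,\V z_i).
\]
Writing $\V z_i-\V u=(\V z_i-\kappa\V e)-\V v$, we see from \eqref{eq:test} that the inner product is at most $2\alpha_i\kappa$. Also $L_i(\V u)\le L_i(\V v)+R\kappa$, because $\nabla f\le\V e$. Therefore
\[
 S_if(\V b_i)+D(\V u,\V z_i)\le S_{i-1}f(\V b_{i-1})+D(\V u,\V z_{i-1})+\alpha_iL_i(\V v)+(R+2)\kappa\alpha_i.
\]
For the initial term, \eqref{eq:start} gives
\[
 S_0f(\V b_0)=\alpha_0L_0(\V v)+\alpha_0\nabla f(\V e)\Tra(\V e-\V v)\le\alpha_0L_0(\V v)+1.
\]
Summing and applying Lemma~\ref{lem:steps} proves \eqref{eq:energy}.

Now take $\V v=\V b_*$. Then $L_i(\V v)\le f(\V b_*)$. Since $\|\V u\|_1\le2$, we also have $D(\V u,\V z_0)\le2\log(2R)+1$. As $2\log(2R)+3\le2\ell$, we obtain \eqref{eq:lyap}.
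\end{proof}

We now show that each step leaves the next one with a nearly dual feasible starting point. This is the purpose of the floor.

\begin{lemma}[Near feasibility is preserved]\label{lem:invariant}
Under the hypotheses of Lemma~\ref{lem:energy},
\begin{equation}\label{eq:feas}
 \V z_k\le\exp(\ell)\V e\qquad\text{and}\qquad\alpha_k\bigl(\V\Phi(\V b_k)-\V e\bigr)\le4\ell\V e.
\end{equation}
If $k<K$, then also
\begin{equation}\label{eq:invariant}
 \alpha_{k+1}\bigl(\V\Phi(\V c_{k+1})-\V e\bigr)+\log(\V z_k/\kappa)\le(\Lambda-2)\V e.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:klbounds} and \eqref{eq:lyap}, $\|\V z_k\|_1\le4\ell+4\log2\le5\ell\le\exp(\ell)$, where we used $\ell\ge\log16$. For $k=0$, the second bound in \eqref{eq:feas} follows from \eqref{eq:start}. For $k\ge1$, the first condition in \eqref{eq:test} reads
\begin{equation}\label{eq:telescope}
 \alpha_k\bigl(\V\Phi(\V b_k)-\V e\bigr)\le\log(\V z_k\oslash\V z_{k-1})+\alpha_k\kappa\V e.
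\end{equation}
Since $\V z_{k-1}\ge\kappa\V e$ and $\alpha_k\kappa\le1$, the right side is at most $(3\ell+1)\V e\le4\ell\V e$.

For \eqref{eq:invariant}, put $t=p\alpha_{k+1}/S_k$. The step size rule gives $t\le1$ and $\alpha_{k+1}t\le\ell$. By \eqref{eq:mono}, $\V\Phi(\V c_{k+1})=q\V\Phi(\V b_k)$, where
\[
 1\le q=(1+t/p)^p\le\exp(t)\le1+2t\le3.
\]
Using $\alpha_{k+1}\le2\alpha_k$, we obtain
\[
 \alpha_{k+1}\bigl(\V\Phi(\V c_{k+1})-\V e\bigr)
 =q\alpha_{k+1}\bigl(\V\Phi(\V b_k)-\V e\bigr)+\alpha_{k+1}(q-1)\V e\le(24\ell+2\ell)\V e.
\]
Finally, $\log(\V z_k/\kappa)\le3\ell\V e$ and $29\ell\le\Lambda-2$.
\end{proof}

\section{Solving the AMU Subproblem by Multiplicative Updates}\label{sec:inner}

Fix a step $k\le K$, and suppose that the earlier steps have been completed. We drop the subscript $k$ and write $\bar{\V z}=\V z_{k-1}$. Define
\[
 \V G(\V z)=\alpha\bigl(\V\Phi(\V c)-\V\Phi(\V c+\theta\V z)\bigr),\qquad
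 \V w=\alpha\bigl(\V\Phi(\V c)-\V e\bigr)+\log(\bar{\V z}/\kappa).
\]
The vector $\V G(\V z)$ measures how far $\V\Phi$ drops when $\theta\V z$ is added to $\V c$. It is nonnegative by \eqref{eq:mono}. The gradient \eqref{eq:grad} splits as
\begin{equation}\label{eq:split}
 \V g(\V z)=\V G(\V z)-\V w+\log(\V z/\kappa).
\end{equation}
Lemma~\ref{lem:invariant} says that $\V w\le(\Lambda-2)\V e$. Consequently,
\begin{equation}\label{eq:key}
 2\V e\le\V G(\V z)+2\V e\le\Lambda\V e+\V g(\V z)\qquad\text{for all }\V z\ge\kappa\V e.
\end{equation}

The drop $\V G$ also bounds the curvature of the subproblem. The proof of this fact is in Appendix~\ref{app:major}.

\begin{lemma}[Majorization]\label{lem:major}
For all positive $\V z$ and $\V z'$,
\begin{equation}\label{eq:major}
 \Psi(\V z')\le\Psi(\V z)+\V g(\V z)\Tra(\V z'-\V z)+\sum_r\frac{G_r(\V z)+2}{2z_r}(z'_r-z_r)^2.
\end{equation}
\end{lemma}

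By \eqref{eq:key}, we may replace $G_r+2$ in \eqref{eq:major} by $\Lambda+g_r$. Thus the relative curvature can greatly exceed $\Lambda$ only in coordinates where the gradient is just as large and positive. Minimizing the resulting majorization over $\V z'\ge\kappa\V e$ gives the multiplicative update
\begin{equation}\label{eq:update}
 \V z'=\max\bigl\{\kappa\V e,\ \Lambda\V z\oslash(\Lambda\V e+\V g(\V z))\bigr\}.
\end{equation}
The denominators are at least 2 by \eqref{eq:key}. Each update takes one evaluation of $\V\Phi$; the vectors $\V G$ and $\V w$ are used only in the analysis.

\begin{algorithm}[t]
\caption{Subproblem Solver for Step $k$ of Algorithm~\ref{alg:outer}}\label{alg:inner}
\begin{algorithmic}[1]
\State $\V z\gets\V z_{k-1}$
\Loop
\State $\V g\gets\alpha_k\bigl(\V e-\V\Phi(\V c_k+\theta_k\V z)\bigr)+\log(\V z\oslash\V z_{k-1})$
\State \textbf{if} \eqref{eq:test} holds \textbf{then return} $\V z$
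\State $\V z\gets\max\{\kappa\V e,\ \Lambda\V z\oslash(\Lambda\V e+\V g)\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

The function $\Psi$ is continuous, strictly convex, and coercive on $\{\V z\ge\kappa\V e\}$. Let $\V z_*$ be its minimizer there, and define
\[
 W(\V z)=D(\V z_*,\V z)+\frac2\Lambda\bigl(\Psi(\V z)-\Psi(\V z_*)\bigr).
\]

\begin{theorem}[Convergence of the subproblem solver]\label{thm:inner}
For every $\V z\ge\kappa\V e$, the update \eqref{eq:update} satisfies $W(\V z')\le(1-1/\Lambda)W(\V z)$.
\end{theorem}

\begin{proof}
Write $\V g=\V g(\V z)$. The difference $z_r-z'_r$ is zero or has the sign of $g_r$. Its magnitude is at most $|g_r|z_r/(\Lambda+g_r)$. Hence
\[
 (\Lambda+g_r)(z_r-z'_r)^2/z_r\le g_r(z_r-z'_r).
\]
Lemma~\ref{lem:major} and \eqref{eq:key} now give
\begin{equation}\label{eq:descent}
 \Psi(\V z')-\Psi(\V z)\le-\tfrac12\V g\Tra(\V z-\V z').
\end{equation}

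Next, $z_r/z'_r-1\le g_r/\Lambda$. Equality holds unless $z'_r=\kappa$, and in that case $z_{*r}-z'_r\ge0$. Using $\log t\le t-1$, we find
\begin{align}
 D(\V z_*,\V z')-D(\V z_*,\V z)
 &=\sum_r\Bigl(z_{*r}\log\frac{z_r}{z'_r}+z'_r-z_r\Bigr)\notag\\
 &\le\sum_r(z_{*r}-z'_r)\Bigl(\frac{z_r}{z'_r}-1\Bigr)
 \le\frac1\Lambda\V g\Tra(\V z_*-\V z').\label{eq:mirror}
\end{align}
Adding $2/\Lambda$ times \eqref{eq:descent} to \eqref{eq:mirror} yields
\[
 W(\V z')-W(\V z)\le-\frac1\Lambda\V g\Tra(\V z-\V z_*).
\]
Finally, convexity of $f$ and \eqref{eq:three} give $\Psi(\V z_*)\ge\Psi(\V z)+\V g\Tra(\V z_*-\V z)+D(\V z_*,\V z)$. Since $\Lambda\ge2$,
\begin{equation}\label{eq:strong}
 \V g\Tra(\V z-\V z_*)\ge\Psi(\V z)-\Psi(\V z_*)+D(\V z_*,\V z)\ge W(\V z).
\end{equation}
Combining the last two displays completes the proof.
\end{proof}

Because $\V z_*\ge\kappa\V e$, a small value of $W$ forces a small relative error in every coordinate. This leads to the following bound, which is proved in Appendix~\ref{app:stop}.

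\begin{lemma}\label{lem:stop}
Algorithm~\ref{alg:inner} terminates after $O(\ell^2)$ iterations.
\end{lemma}

We can now prove the main result.

{\em Proof of Theorem~\ref{thm:main}}.
We argue by induction on $k$. Once steps $1,\dots,k-1$ are complete, Lemma~\ref{lem:invariant} supplies \eqref{eq:key} for step $k$. By Lemma~\ref{lem:stop}, that step then finishes after $O(\ell^2)$ evaluations. Multiplying by the bound on $K$ in Lemma~\ref{lem:steps} gives the stated cost.

The first inequality in \eqref{eq:result} follows from \eqref{eq:lyap} and $S_K\ge2\ell/\eps$. For the second, sum \eqref{eq:telescope} over $k=1,\dots,K$, and use \eqref{eq:start} for the term $k=0$:
\[
 S_K(\V\Pi\bar{\V y}-\V e)\le\log(\V z_K\oslash\V z_0)+\kappa S_K\V e\le(\ell+\log R+1)\V e\le2\ell\V e.
\]
For the third, take $\V v=0$ in \eqref{eq:energy}. We have $L_i(0)=h(\V y(\V b_i))$ by \eqref{eq:tangent}, and $D(\kappa\V e,\V z_0)\le1$. Concavity of $h$ gives
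\[
 f(\V b_K)\le h(\bar{\V y})+3/S_K\le h(\bar{\V y})+\eps.
\]
If $p=1$, then $S_{K-1}\ge\ell/\eps$ implies $\alpha_K\ge\ell/\sqrt\eps$. The last claim now follows from \eqref{eq:feas}.
\endproof

\section{Consequences}

\subsection{Sparse Tensor Factorization}
Let $\mathcal X$ be a nonzero $N$-way count tensor with $P$ nonzeros and total count $\nu$. For a nonnegative CP model $\mathcal M$ with $R$ components, the objective of \cite{ChKo12} is
\[
 F(\mathcal M)=\sum_{\V i}\bigl(m_{\V i}-x_{\V i}\log m_{\V i}\bigr).
\]
The \emph{mode-$n$ subproblem} minimizes $F$ over the $n$th factor matrix, with the component weights absorbed into it and the other factors fixed. By a \emph{pass} we mean $O(NRP)$ operations, which is the cost of one sparse multiplicative update.

\begin{corollary}\label{cor:tensor}
Let $\eps\in(0,1)$ and $T=\eps^{-1/2}\log^2(16R/\eps)+\log^3(16R/\eps)$. Let $\mathcal M_0$ be any model with $F(\mathcal M_0)<\infty$.
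\begin{enumerate}
\item[(a)] Each mode-$n$ subproblem at $\mathcal M_0$ can be solved to additive error $\eps\nu$ in $O(T)$ passes.
\item[(b)] Let $\Delta=(F(\mathcal M_0)-\inf F)/\nu$. In $O(N(1+\Delta/\eps)T)$ passes, one can find a model $\mathcal M$ with $F(\mathcal M)\le F(\mathcal M_0)$ such that no change to a single factor matrix lowers $F$ by more than $\eps\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
Discard empty slices, and normalize the columns of the fixed factors to sum to one. The subproblem separates into one instance of \eqref{eq:problem}, with $p=1$, for each slice $i$. The vectors $\V\pi_j$ are the rows of the Khatri--Rao product of the fixed factors that correspond to nonzeros of the slice. They are nonzero because $F(\mathcal M_0)$ is finite, and all of them can be formed in one pass. Suppose slice $i$ has $P_i$ nonzeros and total count $\nu_i$. Theorem~\ref{thm:main} gives error $\eps\nu_i$ in $O(RP_iT)$ operations. Summing over $i$ proves (a).

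For (b), cycle through the modes and solve each subproblem to error $\eps\nu/2$. Accept the solution only if it lowers $F$ by more than $\eps\nu/2$, and stop after $N$ consecutive rejections. There are at most $2\Delta/\eps$ acceptances, and hence at most $N(1+2\Delta/\eps)$ solves. Each rejection shows that the current mode cannot lower $F$ by more than $\eps\nu$.
\end{proof}

The dependence on $\eps$ in (b) is $\widetilde O(\eps^{-3/2})$. The same argument with the solver \eqref{eq:em} gives $\widetilde O(\eps^{-2})$.

\subsection{Packing and Covering Linear Programs}
For a nonnegative matrix $\V\Pi$ with no zero column, consider the dual pair
\begin{equation}\label{eq:lp}
 \mathrm{OPT}=\min\{\V e\Tra\V b:\V\Pi\Tra\V b\ge\V e,\ \V b\ge0\}
 =\max\{\V e\Tra\V y:\V\Pi\V y\le\V e,\ \V y\ge0\}.
\end{equation}
Programs with general positive costs and right-hand sides take this form after diagonal scaling.

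\begin{corollary}\label{cor:lp}
Let $0<\eps\le1/32$ and $\lambda=\log(RJ/\eps)$. A deterministic algorithm finds feasible solutions of both programs in \eqref{eq:lp}, with values within a factor $1+O(\eps)$ of each other, in $O(\lambda^4/\eps+\lambda^5)$ iterations. Each iteration consists of one product with each of $\V\Pi$ and $\V\Pi\Tra$, and a constant number of elementwise operations and reductions on vectors.
\end{corollary}

\begin{proof}
Suppose first that $\mathrm{OPT}\le1/2$. Put $q=(2/\eps)\log(J/\eps)$, so that $1/\eps\le q\le J/\eps^2$. With $p=q+1$ and $x_j=1/J$, the objective \eqref{eq:problem} is
\[
 f(\V b)=\V e\Tra\V b+\frac1{qJ}\sum_j(\V\pi_j\Tra\V b)^{-q}.
\]
Evaluating $f$ at an optimal covering solution gives $\|\V b_*\|_1\le f(\V b_*)\le\mathrm{OPT}+\eps\le1$. Thus Theorem~\ref{thm:main} applies. In $O(\lambda^4/\eps)$ iterations it returns $\V b$ and $\bar{\V y}$ with
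\begin{equation}\label{eq:lpval}
 \V e\Tra\V b\le f(\V b)\le\mathrm{OPT}+2\eps\le1.
\end{equation}
It follows that $(\V\pi_j\Tra\V b)^{-q}\le qJ\le(J/\eps)^2=\exp(q\eps)$ for all $j$. Hence $\exp(\eps)\V b$ is feasible for the covering program. By \eqref{eq:result}, $\bar{\V y}/(1+\eps)$ is feasible for the packing program. Taking $m=1$ in the definition of $h$ gives $h(\bar{\V y})\le\V e\Tra\bar{\V y}+1/q$, so
\[
 \V e\Tra\V b\le f(\V b)\le\V e\Tra\bar{\V y}+2\eps.
\]
If also $\mathrm{OPT}\ge1/8$, the two feasible values are within a factor $1+O(\eps)$.

It remains to scale $\V\Pi$ so that $1/8\le\mathrm{OPT}\le1/2$. With $a=\min_j\max_r\pi_{rj}$, we have $1/a\le\mathrm{OPT}\le R/a$. Multiplying $\V\Pi$ by $2R/a$ therefore puts $\mathrm{OPT}$ in $[1/(2R),1/2]$. Run the procedure above with accuracy $1/32$. If the covering solution has value at most $1/4$, halve $\V\Pi$, which doubles $\mathrm{OPT}$, and repeat. Otherwise \eqref{eq:lpval} gives $\mathrm{OPT}\ge\exp(-1/32)/4-1/16>1/8$. This search takes at most $1+\log_2R$ runs of $O(\lambda^4)$ iterations each.
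\end{proof}

In particular, both programs can be solved with depth $\widetilde O(1/\eps)$ and work $\widetilde O(\mathrm{nnz}(\V\Pi)/\eps)$, once zero rows of $\V\Pi$ have been removed.

\section{Sharpness of the Rate}

\subsection{The Classical Update}
The rate $1/k$ for \eqref{eq:em} cannot be improved. Fix $k\ge1$, and take $R=2$, $J=1$, and $\V\pi_1=(1,1-\eta)\Tra$ with $\eta=1/(2k)$. After $k$ steps from the uniform start, $b_1+b_2=1$ and $b_2/b_1=(1-\eta)^k\ge1/2$. The error is therefore $-\log(1-\eta b_2)\ge1/(6k)$.

\subsection{A Lower Bound for Symmetric Methods}
The next definition is an analogue of the linear span condition in classical lower bounds \cite{Ne04}. It allows nonlinear elementwise operations.

\begin{definition}
A method that generates points $\V b^{(0)},\V b^{(1)},\dots$ in the domain of $f$ is \emph{symmetric} if
\[
 b^{(i)}_r=\varphi_i\bigl(\Phi_r(\V b^{(0)}),\dots,\Phi_r(\V b^{(i-1)})\bigr)\qquad\text{for all $r$ and $i$.}
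\]
The functions $\varphi_i$ may depend on the instance in any way, but not on $r$. In particular, $\V b^{(0)}$ is a multiple of $\V e$.
\end{definition}

From a uniform start, this class contains \eqref{eq:em}, AMU, and projected or entropic gradient methods with any momentum and line search. It also contains extrapolation schemes and quasi-Newton methods initialized with a multiple of the identity. It does not contain methods that single out coordinates at random or use the Hessian.

\begin{theorem}\label{thm:lower}
For every $k\ge0$ there is an instance of \eqref{eq:poisson} with $R=J=2k+3$ on which every symmetric method has
\[
 f(\V b^{(k)})-f(\V b_*)\ge\frac1{2(4k+7)^2}.
\]
\end{theorem}

\begin{proof}
We adapt the chain construction of \cite{Ne04}. Read indices modulo $R$, and let $\V\pi_j\Tra\V b=(b_j+b_{j+1})/2$. Put $\nu=2R+1=4k+7$ and $\V x=(2,\dots,2,3)\Tra/\nu$. The vector $\V b_*=(3,1,3,\dots,1,3)\Tra/\nu$ satisfies $\V\Pi\Tra\V b_*=\V x$. The rows of $\V\Pi$ sum to one, so
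\[
 f(\V b)-f(\V b_*)=D(\V x,\V\Pi\Tra\V b).
\]
For $2\le r\le R-1$, the entry $\Phi_r(\V b)$ is one fixed function of $(b_{r-1},b_r,b_{r+1})$. By induction, $\V b^{(i)}$ is constant on the indices $i+1,\dots,R-i$ for each $i\le k$. Thus $\V b=\V b^{(k)}$ has $b_{k+1}=b_{k+2}$. Rescaling $\V b$ to sum to one preserves this equality and does not increase $f$, so we assume this has been done.

Let $\V d=\V b-\V b_*$. Then $|d_{k+1}-d_{k+2}|=2/\nu$, so $|d_r|\ge1/\nu$ for some $r$. Because $R$ is odd, we have the telescoping sum
\[
 d_r=\sum_{i=0}^{R-1}(-1)^i\,\V\pi_{r+i}\Tra\V d.
\]
Hence $\|\V\Pi\Tra\V b-\V x\|_1\ge1/\nu$. Pinsker's inequality states that $D(\V u,\V z)\ge\frac12\|\V u-\V z\|_1^2$ for probability vectors, and the result follows.
\end{proof}

\section{Conclusions \& Future Work}

Poisson regression can be solved to accuracy $\eps$ with $\widetilde O(\eps^{-1/2})$ forward and back projections, uniformly over all data. Among symmetric methods, this is optimal up to logarithms. The result is consistent with the impossibility of acceleration under relative smoothness alone \cite{DrTaAsBo22}, because our proof uses more: the nonnegativity of $\V\Pi$, the scaling law \eqref{eq:mono}, and the convexity of $m\mapsto m^{-p}$.

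Our results are worst-case bounds in exact arithmetic. We have not optimized the constants or run experiments, and for small $R$ a Newton method may well be faster. The main practical question is whether the $O(\ell^2)$ inner iterations can be reduced to a constant number. We also do not know whether methods outside the symmetric class can beat the exponent $1/2$.

For tensors, Corollary~\ref{cor:tensor} accelerates the subproblems and leaves the alternation between modes unchanged. It guarantees approximate optimality in each mode, not global optimality. It would be interesting to know whether near feasibility can be maintained in all modes at once, so that the outer iterations can be accelerated too.

\appendix

\section{Proof of Lemma~\ref{lem:major}}\label{app:major}

Put $m_j=\V\pi_j\Tra\V c>0$, and define
\[
 H_j(s)=\int_0^s\alpha x_j\bigl(m_j^{-p}-(m_j+\theta\sigma)^{-p}\bigr)\,d\sigma,
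 \qquad H(\V z)=\sum_jH_j(\V\pi_j\Tra\V z).
\]
Then $\nabla H=\V G$. Since $S\theta=\alpha$, the functions $Sf(\V c+\theta\V z)$ and $H(\V z)$ differ by an affine function of $\V z$.

The derivative $H_j'$ is nonnegative and concave, and it vanishes at zero. Therefore $H_j'(\sigma)/\sigma$ is nonincreasing. For any $s,s'>0$, in either order, this gives
\[
 H_j(s')-H_j(s)=\int_s^{s'}\frac{H_j'(\sigma)}{\sigma}\,\sigma\,d\sigma
 \le\frac{H_j'(s)}2\Bigl(\frac{(s')^2}{s}-s\Bigr).
\]
Take $s=\V\pi_j\Tra\V z$ and $s'=\V\pi_j\Tra\V z'$. As $\V\pi_j\ge0$, the Cauchy--Schwarz inequality gives $(s')^2/s\le\sum_r\pi_{rj}(z'_r)^2/z_r$. Summing over $j$, we obtain
\begin{align*}
 H(\V z')-H(\V z)&\le\sum_r\frac{G_r(\V z)}2\Bigl(\frac{(z'_r)^2}{z_r}-z_r\Bigr)\\
 &=\V G(\V z)\Tra(\V z'-\V z)+\sum_r\frac{G_r(\V z)}{2z_r}(z'_r-z_r)^2.
\end{align*}
For the remaining term of $\Psi$, \eqref{eq:three} and \eqref{eq:klbounds} give
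\[
 D(\V z',\bar{\V z})-D(\V z,\bar{\V z})\le\log(\V z\oslash\bar{\V z})\Tra(\V z'-\V z)+\sum_r\frac{(z'_r-z_r)^2}{z_r}.
\]
Adding these two bounds and the affine part proves \eqref{eq:major}.
\endproof

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

Below, $C_1,\dots,C_4$ are absolute constants. By \eqref{eq:params} and Lemma~\ref{lem:steps}, we have $R,p\le\exp(\ell)$ and $\exp(-\ell)\le\alpha\le\exp(2\ell)$. The minimizer $\V z_*$ satisfies the exact KKT conditions
\begin{equation}\label{eq:kkt}
 \V g(\V z_*)\ge0,\qquad\V g(\V z_*)*(\V z_*-\kappa\V e)=0.
\end{equation}

We first bound the initial value of $W$. The definition of $\V w$, the bound $\bar{\V z}\ge\kappa\V e$, and Lemma~\ref{lem:invariant} give
\[
 -\alpha\V e\le\V w\le\Lambda\V e,\qquad
 0\le\V G(\V z)\le\alpha\V\Phi(\V c)\le(\alpha+\Lambda)\V e.
\]
By \eqref{eq:split}, it follows that $|g_r(\V z)|\le2(\alpha+\Lambda)+\log(z_r/\kappa)$ for $\V z\ge\kappa\V e$. If $z_{*r}>\kappa$, then $g_r(\V z_*)=0$, and so $\log(z_{*r}/\kappa)\le w_r\le\Lambda$. Together with \eqref{eq:feas}, this shows that all entries of $\bar{\V z}$, $\V z_*$, $\V g(\bar{\V z})$, and $\V g(\V z_*)$ have magnitude at most $\exp(C_1\ell)$. By \eqref{eq:strong}, $W(\bar{\V z})\le\exp(C_2\ell)$.

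Let $0<\eta\le1/p$. By Theorem~\ref{thm:inner}, after
\begin{equation}\label{eq:count}
 \Bigl\lceil\Lambda\Bigl(C_2\ell+\log\frac3{\kappa\eta^2}\Bigr)\Bigr\rceil
\end{equation}
updates, the iterate satisfies $D(\V z_*,\V z)\le\kappa\eta^2/3$. Put $s_r=\log(z_r/z_{*r})$. The $r$th term of $D(\V z_*,\V z)$ is $z_{*r}(\exp(s_r)-1-s_r)$, and $z_{*r}\ge\kappa$. Since $\exp(s)-1-s>\eta^2/3$ whenever $|s|>\eta$, we conclude that $|s_r|\le\eta$ for all $r$.

The vectors $\V c+\theta\V z$ and $\V c+\theta\V z_*$ thus agree entrywise to within a factor $\exp(\eta)$. By \eqref{eq:mono}, their values of $\V\Phi$ agree to within a factor $\exp(p\eta)\le1+2p\eta$. Both values are at most $\V\Phi(\V c)$. Therefore
\[
 |z_r-z_{*r}|\le2\eta z_{*r},\qquad
 |g_r(\V z)-g_r(\V z_*)|\le2p\eta(\alpha+\Lambda)+\eta.
\]
It follows that each $g_r(\V z)$, and also $\V g(\V z)\Tra(\V z-\kappa\V e)$, differs from its value at $\V z_*$ by at most $\eta\exp(C_3\ell)$. Choose $\eta=\exp(-C_4\ell)$ with $C_4=C_3+3$. These differences are then at most $\exp(-3\ell)\le\alpha\kappa$, so \eqref{eq:kkt} implies \eqref{eq:test}. For this $\eta$, the count \eqref{eq:count} is $O(\ell^2)$.
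\endproof

\end{document}
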